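# THE LIMITS OF DOPING DESIGN AT SEVERAL VOLTAGES IN THE THREE-DIMENSIONAL DRIFT-DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burger and Pinnau observed that, at one applied voltage, the electrostatic potential can replace the doping profile as design variable. We prove that in three dimensions this can be done, up to an arbitrarily small error, at all voltages of a compact set at once. The model is the stationary bipolar drift-diffusion system with Ohmic contacts, unit mobilities and no recombination, and no common bound is imposed on the doping profiles. Prescribe a bounded equilibrium potential and a continuous family of potentials whose deviation from it lies between the smallest and the largest contact voltage. Then there is one doping profile all of whose steady states are close to this family in measure and carry nearly the corresponding currents. Hence the Poisson equation can be replaced by pointwise linear inequalities in design problems for the currents at several voltages.

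As a consequence, we determine all continuous characteristics that can be uniformly approximated by diodes, and by transistors with vanishing gate current. For such transistors, the only restriction on a positive transfer curve at full drain voltage is an on/off ratio of at most one decade per $U_T\ln 10\approx 60$ mV of supply voltage.

**Key words.** Semiconductor design, drift-diffusion, relaxation, current-voltage characteristic, on/off ratio.

**AMS subject classifications.** 35J57, 35B27, 49J45, 82D37.

## 1. Introduction.

A semiconductor device is useful because it responds differently to different voltages. The typical design goal is a large current in an on-state together with a small current in an off-state, and the quantity at the designer's disposal is the doping profile (cf. [3, 4, 8, 9, 14]). Much is known about improving a given profile. This paper addresses the question behind such computations: which responses can be obtained at all?

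Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The contacts $\Gamma_1,\dots,\Gamma_m$, $m\ge2$, are nonempty relatively open subsets of $\partial\Omega$ with disjoint closures. We write $H^1_{0,D}$ for the functions in $H^1(\Omega)$ that vanish on all contacts. We assume that its Lipschitz elements are dense in it, as is the case for contacts with Lipschitz relative boundary.

We measure voltages in units of the thermal voltage $U_T$ and densities in units of the intrinsic density. As in [3], the mobilities equal one and recombination is neglected. The potential $V$ and the Slotboom variables $u,v$ then satisfy

$$\lambda^2\Delta V=e^Vu-e^{-V}v-C\qquad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}(e^V\nabla u)=0,\qquad \operatorname{div}(e^{-V}\nabla v)=0\qquad\text{in }\Omega,\tag{1.2}$$

$$V=V_{bi}+U_j,\qquad u=e^{-U_j},\qquad v=e^{U_j}\qquad\text{on }\Gamma_j,\tag{1.3}$$

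with homogeneous Neumann conditions on the rest of the boundary. The number $\lambda>0$ is fixed. The first contact is grounded, so the applied voltage belongs to

$$\mathcal U=\{U\in\mathbb R^m:U_1=0\}.$$

Its smallest and largest components are denoted by $U_{\min}$ and $U_{\max}$.

We fix a reference profile $C^*\in L^\infty(\Omega)$ and its built-in potential $V_{bi}$, assumed to be the trace of a function in $H^1\cap L^\infty$. A profile $C\in L^\infty(\Omega)$ is *admissible* if $C-C^*$ has compact support in $\Omega$. Thus the design changes neither the geometry nor the boundary data. A *steady state* is a weak solution in $(H^1\cap L^\infty)^3$. Steady states exist for all $U$ (cf. [10]), but uniqueness cannot be expected in general (cf. [1]).

For a conductivity $\sigma$ with $\ln\sigma\in L^\infty(\Omega)$, define the symmetric matrix $\Lambda(\sigma)$ by

$$\xi\cdot\Lambda(\sigma)\xi=\min\Big\{\int_\Omega\sigma|\nabla w|^2dx:\ w=\xi_j\text{ on }\Gamma_j\text{ for all }j\Big\}.\tag{1.4}$$

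If $w$ is the minimizer, then $(\Lambda(\sigma)\xi)_j=\int\sigma\nabla w\cdot\nabla\varphi\,dx$ for every $\varphi\in H^1$ that equals $\delta_{jl}$ on each $\Gamma_l$. For any $V\in L^\infty(\Omega)$, the linear equations (1.2) with their boundary conditions have unique solutions $u[V,U]$ and $v[V,U]$. The vector of currents entering through the contacts is

$$I[V,U]=\Lambda(e^{-V})\,e^{U}-\Lambda(e^{V})\,e^{-U},\tag{1.5}$$

where $e^{\pm U}$ is taken componentwise.

Burger and Pinnau [3] choose $V$, compute the current from (1.5), and read off $C$ from (1.1). They name the limitation of this idea in their conclusions. Several voltages give several potentials, which must all produce the same $C$, and so only one of them is free. We show that in three dimensions all of them are free, up to small errors, within the bounds given by the maximum principle.

Section 2 reviews earlier work and states the main theorem. Section 3 contains two stability results, and Section 4 constructs the doping profile. In Section 5 we determine the attainable characteristics of diodes and transistors, and show that the main theorem fails in one dimension. Section 6 discusses the scope of the results.

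## 2. Design at Several Applied Voltages.

The optimal control approach of Hinze and Pinnau [8, 9] provides minimizers and optimality conditions for penalized design problems. The work closest to ours is that of Burger, Pinnau and Wolfram [4] on the on/off problem. There the on-state potential is the design variable, and the off-state is described by the linearized system. Characteristics of particular devices have been derived by asymptotic methods (cf. [10, 13]). To our knowledge, the set of characteristics that can be approximated in the model (1.1)–(1.3) has not been described before. For a single linear diffusion equation in three dimensions, the analogous closure problem was solved by Camar-Eddine and Seppecher [5].

We begin by applying the exchange of variables from [3] at equilibrium. For $U=0$ we have $u=v=1$, and (1.1) has a unique solution $V_0$. Let $V^*$ be this solution for $C^*$. For every $z\in C_c^\infty(\Omega)$, the function $V_0=V^*+z$ is the equilibrium potential of the admissible profile

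$$C=C^*-\lambda^2\Delta z+2\sinh(V^*+z)-2\sinh V^*.\tag{2.1}$$

For any admissible profile, put $a=e^{V_0}$ and $\psi=V-V_0$. The system becomes

$$\begin{gathered}\lambda^2\Delta\psi=a(e^\psi u-1)-a^{-1}(e^{-\psi}v-1),\\ \operatorname{div}(ae^\psi\nabla u)=0,\qquad\operatorname{div}(a^{-1}e^{-\psi}\nabla v)=0,\end{gathered}\tag{2.2}$$

with $(\psi,u,v)=(U_j,e^{-U_j},e^{U_j})$ on $\Gamma_j$ and Neumann conditions elsewhere. This problem makes sense whenever $\ln a\in L^\infty(\Omega)$, and we study it in that generality. The following bounds are classical.

**LEMMA 2.1.** *For every solution of (2.2), the functions $\psi$, $-\ln u$ and $\ln v$ take their values in $[U_{\min},U_{\max}]$.*

*Proof.* For $u$ and $v$ this is the weak maximum principle. Where $\psi>U_{\max}$, we therefore have $e^\psi u>1>e^{-\psi}v$. Testing the first equation with $(\psi-U_{\max})_+$ gives $\psi\le U_{\max}$. The lower bound is obtained in the same way. □

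Our main result is a converse.

**THEOREM 2.2.** *Let $K\subset\mathcal U$ be compact, let $\bar V\in L^\infty(\Omega)$, and let $\Psi:K\to L^1(\Omega)$ be continuous with*

$$U_{\min}\le\Psi(U)\le U_{\max}\qquad\text{a.e. in }\Omega,\ \text{for all }U\in K.$$

*Put $V_U=\bar V+\Psi(U)$. For every $\varepsilon>0$ there is an admissible doping profile with the following properties. Its equilibrium potential satisfies $|V_0-\bar V|\le\varepsilon$ outside a set of measure at most $\varepsilon$. For every $U\in K$, every steady state $(V,u,v)$ satisfies*

$$\|V-V_0-\Psi(U)\|_{L^1}+\|u-u[V_U,U]\|_{L^1}+\|v-v[V_U,U]\|_{L^1}+\big|I[V,U]-I[V_U,U]\big|<\varepsilon.\tag{2.3}$$

For finitely many voltages the equilibrium potential can be eliminated.

**COROLLARY 2.3.** *Let $U^1,\dots,U^k\in\mathcal U$ be distinct, and let*

$$\mathcal V=\{(V_1,\dots,V_k)\in L^\infty(\Omega)^k:\ V_i-V_l\le U^i_{\max}-U^l_{\min}\ \text{a.e., for all }i,l\}.$$

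*(a) A $k$-tuple of bounded functions belongs to $\mathcal V$ if and only if it is a limit in measure of tuples of steady-state potentials at $U^1,\dots,U^k$, each tuple belonging to one admissible profile.*

*(b) Let $R:(\mathbb R^m)^k\to\mathbb R$ be a continuous function of the currents at these voltages. Its infimum over all admissible profiles equals*

$$\inf_{\mathcal V}R\big(I[V_1,U^1],\dots,I[V_k,U^k]\big).\tag{2.4}$$

*This holds whether a profile is evaluated at its best or at its worst steady states.*

*Proof.* By Lemma 2.1, every tuple of steady-state potentials of one profile lies in $\mathcal V$, and the defining inequalities survive convergence in measure. Conversely, for a tuple in $\mathcal V$ put $\bar V=\max_i(V_i-U^i_{\max})$ and $\Psi(U^l)=V_l-\bar V$. Then $U^l_{\min}\le\Psi(U^l)\le U^l_{\max}$, and Theorem 2.2 gives both assertions. □

Problem (2.4) involves only scalar linear equations and a convex constraint set. It does not depend on $\lambda$ or $C^*$. For $k=1$ the constraint is void, which is the situation of [3].

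To prove Theorem 2.2, we place a control circuit of thin doped wires inside the device. It reads the contact voltages, computes $\Psi(U)$, and imposes the result on the surrounding material through fine combs of wires. The combs have large electrostatic capacity but small surface area. They can therefore be insulated without disturbing either current, although a barrier for electrons is a good conductor for holes.

Several ingredients have precedents. Thin conducting fibres are a main tool in [5], and the pinning of a potential by finely distributed conductors is studied in [12]. Transistor networks that are linear in exponential variables appear in [15]. The sensitivity of the exit distribution of a tree to bounded changes of its conductances was used by Benjamini [2] and by Ding and Peres [7]. Bernstein polynomials are used for circuit synthesis in [11].

## 3. Stability of the Model.

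### 3.1. Negligible Inclusions.

We first give conditions under which inclusions of arbitrary contrast do not affect a continuity equation.

**LEMMA 3.1.** *Let $\ln\sigma_k,\ln\sigma\in L^\infty(\Omega)$, let $\sigma_k\to\sigma$ in measure, and let $\xi^k\to\xi$ in $\mathbb R^m$. Suppose there are measurable sets $T_k\subset\Omega$ and Lipschitz functions $\zeta_k,\vartheta_k:\overline\Omega\to[0,1]$ and $\rho_{k,1},\dots,\rho_{k,m}:\overline\Omega\to\mathbb R$ such that*

1. *$\ln\sigma_k$ is bounded on $\Omega\setminus T_k$, uniformly in $k$;*
2. *$\zeta_k=1$ on $T_k$, and $\zeta_k\to0$ in $W^{1,1}(\Omega)$;*
3. *$\vartheta_k=0$ on $\Omega\setminus T_k$, and $\int_{T_k}\sigma_k\big((1-\vartheta_k)^2+|\nabla\vartheta_k|^2\big)dx\to0$;*
4. *$\rho_{k,j}=\delta_{jl}\vartheta_k$ on $\Gamma_l$, and $\int_\Omega\sigma_k|\nabla\rho_{k,j}|^2dx\to0$.*

*Then the minimizers $w_k$ in (1.4) for $(\sigma_k,\xi^k)$ converge in $L^1$ to the minimizer for $(\sigma,\xi)$, and $\Lambda(\sigma_k)\xi^k\to\Lambda(\sigma)\xi$.*

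*Proof.* Fix Lipschitz functions $\varphi_j$ with $\varphi_j=\delta_{jl}$ on $\Gamma_l$. The functions

$$\varphi_{k,j}=(1-\vartheta_k)\varphi_j+\rho_{k,j}\tag{3.1}$$

have the same contact values and bounded $\sigma_k$-energy. Hence $\int\sigma_k|\nabla w_k|^2dx$ is bounded. The $w_k$ are uniformly bounded by the maximum principle.

Along a subsequence, $H_k=1_{\Omega\setminus T_k}\nabla w_k$ converges weakly in $L^2$ to some $H$. For $\tilde w_k=(1-\zeta_k)w_k$ we have

$$\nabla\tilde w_k=H_k-\zeta_kH_k-w_k\nabla\zeta_k,$$

and the last two terms tend to zero in $L^1$. Along a further subsequence, $\tilde w_k$ converges strongly in $L^1$ and weakly in $W^{1,1}$ to a bounded function $w$ with $\nabla w=H$. In particular, $w\in H^1$ and $w_k\to w$ in $L^1$. The trace map $W^{1,1}(\Omega)\to L^1(\partial\Omega)$ is bounded and linear. Applying it to $\tilde w_k$ and $\zeta_k$ shows that $w=\xi_j$ on $\Gamma_j$.

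For every Lipschitz function $\varphi$,

$$\int_\Omega\sigma_k\nabla w_k\cdot\nabla\big((1-\vartheta_k)\varphi\big)dx\to\int_\Omega\sigma\nabla w\cdot\nabla\varphi\,dx.$$

Indeed, the integral over $T_k$ tends to zero by condition 3 and the Cauchy–Schwarz inequality, while $1_{\Omega\setminus T_k}\sigma_k\to\sigma$ in $L^2$. If $\varphi\in H^1_{0,D}$, the left side vanishes. By density, $w$ is the minimizer for $(\sigma,\xi)$. The choice $\varphi=\varphi_j$, together with (3.1) and condition 4, gives the convergence of the currents. The limits are unique, so the whole sequence converges. □

The lemma applies in particular with $T_k=\emptyset$ and vanishing auxiliary functions. Thus $u[V,U]$ and $v[V,U]$ (in $L^1$) and $I[V,U]$ are continuous under convergence of $U$ and uniformly bounded $L^1$ convergence of $V$.

### 3.2. Smoothing.

The next result allows us to work with discontinuous coefficients $a$.

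**LEMMA 3.2.** *Let $\ln a_k$ be bounded in $L^\infty$, let $a_k\to a$ a.e., and let $U^k\to U$. Every sequence of solutions of (2.2) for $(a_k,U^k)$ has a subsequence that converges in $L^1(\Omega)^3$ to a solution for $(a,U)$. The currents converge along this subsequence.*

*Proof.* By Lemma 2.1, the right side of the first equation is uniformly bounded. So $\psi_k$ is bounded in $H^1\cap L^\infty$, and a subsequence converges weakly in $H^1$ and strongly in $L^1$. The continuity just noted, applied to $\ln a_k+\psi_k$, gives the convergence of $u_k$, $v_k$ and the currents. We may then pass to the limit in the first equation. □

## 4. Construction of the Doping Profile.

In this section $K$ and $\bar V$ are fixed, and $|U_j|\le B$ for all $U\in K$ and all $j$.

### 4.1. A Control Circuit.

A *circuit* is a finite graph without loops in which the nodes $1,\dots,m$ are called terminals, and every other node is joined to a terminal by a path. Each edge $e$ has a weight $b_e>0$ and a *gate* $\gamma(e)\in\{1,\dots,m\}$. The circuit equations are

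$$y_j=e^{-U_j}\quad(j\le m),\qquad\sum_{e=\{i,l\}}b_e\,e^{U_{\gamma(e)}}(y_i-y_l)=0\quad(i>m).\tag{4.1}$$

This is a discrete Dirichlet problem. It has a unique solution $y(U)$, whose entries lie in $[e^{-U_{\max}},e^{-U_{\min}}]$, and the inverse of its matrix is bounded on $K$. We put $X_i(U)=-\ln y_i(U)$.

**PROPOSITION 4.1.** *Let $g_1,\dots,g_N$ be continuous on $K$ with $U_{\min}\le g_\alpha(U)\le U_{\max}$, and let $\delta>0$. There is a circuit with nodes $i_1,\dots,i_N$ such that $|X_{i_\alpha}-g_\alpha|\le\delta$ on $K$ for all $\alpha$.*

*Proof.* Circuits that share only their terminals do not interact, so we consider one function $g$. It suffices to approximate $e^{-g}$ uniformly by an entry of $y$.

Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^m$. The formula

$$q_j(U)=e^{U_j}\Big/\sum_le^{U_l}$$

defines a homeomorphism of $\mathcal U$ onto the relative interior of $\Sigma$. At each point of $K$, the number $e^{-g(U)}$ is a convex combination of the $e^{-U_j}$. Given $\delta'>0$, the same coefficients work up to an error $\delta'$ in a neighbourhood of that point. A partition of unity on $\Sigma$ therefore gives a continuous map $\theta:\Sigma\to\Sigma$ with

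$$\Big|\sum_j\theta_j(q(U))e^{-U_j}-e^{-g(U)}\Big|\le\delta'\qquad(U\in K).\tag{4.2}$$

Let $n\in\mathbb N$ and $\kappa>1$. The nonterminal nodes are the words $s$ of length $0\le|s|\le n$ in $m$ letters. If $|s|<n$, join $s$ to its extension $sj$ by an edge with weight $\kappa^{|s|}$ and gate $j$. If $|s|=n$, let $f(s)\in\Sigma$ be the vector of relative letter frequencies. Join $s$ to terminal $j$ by an edge with weight $\kappa^n\theta_j(f(s))$ and gate $1$, omitting edges of weight zero.

Divide the equation at $s$ by the total conductance of the edges that lead away from the root. Since $y$ is bounded, we get

$$y_s=\sum_jq_jy_{sj}+O(\kappa^{-1})\quad(|s|<n),\qquad y_s=\sum_j\theta_j(f(s))e^{-U_j}+O(\kappa^{-1})\quad(|s|=n),$$

with constants depending only on $B$. At the root this yields

$$y_\emptyset=\sum_j\Big(\sum_{|s|=n}q_{s_1}\cdots q_{s_n}\,\theta_j(f(s))\Big)e^{-U_j}+O(n/\kappa).$$

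The inner sum is the Bernstein polynomial of $\theta_j$. It converges to $\theta_j(q)$ uniformly on $\Sigma$, because $|f(s)-q|^2$ has mean at most $1/n$ under the product distribution. In view of (4.2), it remains to choose $\delta'$ small, then $n$ large, and then $\kappa$ large. □

### 4.2. Embedding the Circuit.

Fix a circuit, disjoint closed axis-parallel cubes $Q_1,\dots,Q_N\subset\Omega$, and nodes $i_1,\dots,i_N$. We call $i_\alpha$ the *owner* of $Q_\alpha$. For each edge $e$, choose one more such cube $Q_e$, disjoint from all the others, with side $\ell_e$ and owner $\gamma(e)$. Let $A_e$ be its vertical axis. Assign the two ends of $A_e$ to the two nodes of $e$.

Let $h$ be small with $1/h\in\mathbb N$, and put

$$r=h^6.$$

Positive constants $c$ may depend on $\Omega$, $\lambda$, $B$, $\bar V$, the circuit and the fixed parts of the geometry. They do not depend on $h$, on $U\in K$, or on the solution considered.

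*Combs.* Divide the base of each cube into $(2/h)^2$ congruent squares. The *comb* of the cube consists of the following segments:

- the vertical segments that cross the cube above the centres of these squares, called teeth;
- at half height, the horizontal segments joining the teeth of squares with a common side;
- at half height, the diagonal segment from one fixed corner of the cube's cross-section to the nearest tooth.

We call that corner the *port* of the cube. It does not depend on $h$. Since $2/h$ is even, the comb in $Q_e$ has distance at least $ch$ from $A_e$.

*Wiring.* For each node $i$, choose a connected finite union of segments, independent of $h$, that joins the ports of the cubes owned by $i$ and the axis ends assigned to $i$. It meets the cubes only in these points, and it leaves them along the continuation of the diagonal or the axis. For $i>m$ it lies in $\Omega$. For $i\le m$ it also has one final segment that crosses $\partial\Omega$ once, at a point of $\Gamma_i$, in the graph direction of a Lipschitz chart, and ends just outside $\overline\Omega$.

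These sets can be chosen pairwise disjoint. Indeed, the complement of the cubes in $\Omega$ is connected, and finitely many segments do not disconnect a domain in $\mathbb R^3$.

Let $G_i$ be the wiring of node $i$ together with the combs of its cubes. Let $d(x)$ be the distance from $x$ to $\bigcup_iG_i\cup\bigcup_eA_e$. Define

$$\begin{aligned}Z_e&=\{x\in Q_e:\operatorname{dist}(x,A_e)<r\},& N_i&=\{x\in\Omega:\operatorname{dist}(x,G_i)<r\}\setminus\textstyle\bigcup_eZ_e,\\ S&=\{x\in\Omega:r\le d(x)<2r\},& T&=\{x\in\Omega:d(x)<2r\}.\end{aligned}$$

For small $h$, the set $T$ is the disjoint union of the channels $Z_e$, the wires $N_i$ and the shell $S$. With a number $M\ge r^{-2}$ to be chosen, put

$$a_h=\begin{cases}M&\text{in each }N_i,\\ h\,b_e\ell_e/(\pi r^2)&\text{in }Z_e,\\ r&\text{in }S,\\ e^{\bar V}&\text{in }\Omega\setminus T.\end{cases}\tag{4.3}$$

Let $\vartheta$ and $\zeta$ be the truncations to $[0,1]$ of $2-d/r$ and $3-d/r$, respectively. There are $O(h^{-2})$ segments of bounded length, so $|\{d<3r\}|\le cr^2h^{-2}$. Also $a_h\ge r$ in $T$. Writing $\langle f\rangle_A$ for the mean of $f$ over $A$, we obtain

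$$\|\zeta\|_{W^{1,1}}+\int_Ta_h^{-1}dx+r^{-2}\int_Sa_h\,dx\le ch^4,\qquad\int_{Z_e}a_hf\,dx=h\,b_e\ell_e^2\langle f\rangle_{Z_e}.\tag{4.4}$$

A vector $y$ of node values defines a function $\hat y$ on $T$. In the cylinder of radius $2r$ around $A_e$ in $Q_e$, it is affine in the height and interpolates the values at the two nodes of $e$. In the rest of the $2r$-neighbourhood of $G_i$, it equals $y_i$. The product $\vartheta\hat y$, extended by zero, is Lipschitz and equals $\vartheta y_j$ on $\Gamma_j$. Its gradient vanishes in the wires, is at most $c|y|$ in the channels, and is at most $c|y|/r$ in $S$. Hence

$$\int_\Omega a_h|\nabla(\vartheta\hat y)|^2dx\le ch|y|^2.\tag{4.5}$$

We denote by $\rho_i$ the function $\vartheta\hat y$ for the $i$-th unit vector $y$.

### 4.3. Convergence of the Potential.

We now show that the structure (4.3) performs the computation of the circuit in every steady state.

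**PROPOSITION 4.2.** *One can choose $M=M(h)$ such that, for $\alpha=1,\dots,N$,*

$$\|\psi-X_{i_\alpha}(U)\|_{L^1(Q_\alpha)}\to0\qquad\text{as }h\to0,$$

*uniformly over all $U\in K$ and all solutions of (2.2) with $a=a_h$.*

*Proof.* Put $\sigma=a_he^\psi$. By Lemma 2.1, $e^{-B}a_h\le\sigma\le e^Ba_h$. The comparison function $\sum_{j\le m}e^{-U_j}\big((1-\vartheta)\varphi_j+\rho_j\big)$ has the contact values of $u$ and is constant on each wire. By (4.4) and (4.5),

$$\int_\Omega\sigma|\nabla u|^2dx\le c,\tag{4.6}$$

with $c$ independent of $M$ as well.

*Step 1: $u$ is almost constant on each wire.* Put $y_i=e^{-U_i}$ for $i\le m$ and $y_i=\langle u\rangle_{N_i}$ for $i>m$.

Each $N_i$ is connected and, since $r\ll h$, is an $H^1$ extension domain. Near a junction it is star-shaped with respect to a ball, and near a channel it is a cylinder with a flat end. Near a contact, the shear that flattens $\partial\Omega$ turns it into a cylinder perpendicular to the boundary. There we extend by radial reflection across the lateral surface, which preserves a zero trace on the contact.

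By the Poincaré inequality, $(u-y_i)|_{N_i}$ therefore has an extension $\varphi\in H^1_{0,D}$ that vanishes on the other wires and satisfies

$$\|\varphi\|_{H^1(\Omega)}\le c_h\|\nabla u\|_{L^2(N_i)}.$$

Constants $c_h$ may depend on $h$, but not on $M$, $U$ or the solution. Test the electron equation with $\varphi$. Outside the wires $\sigma\le c_h$, so (4.6) gives

$$M\|\nabla u\|_{L^2(N_i)}^2\le c_h\|\nabla u\|_{L^2(N_i)}.$$

Thus $\|u-y_i\|_{H^1(N_i)}\le c_h/M$. Using also the trace theorem, we now fix $M\ge r^{-2}$ so large that

$$M\int_{N_i}|u-y_i|^2dx\le h,\qquad|\langle u\rangle_D-y_i|\le h\tag{4.7}$$

for every $i$ and every end disc $D$ of a channel that lies in $\partial N_i$.

*Step 2: the combs fix $\psi$.* We use a planar inequality. Let $P$ be a square of side $s$, and let $D$ be the concentric disc of radius $r\le s/4$. If $(A,A')$ is $(P,D)$ or $(D,P)$, then

$$\langle w^2\rangle_A\le c\Big(\langle w^2\rangle_{A'}+\ln^2(s/r)\int_P|\nabla w|^2\Big).\tag{4.8}$$

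To see this, pass from $D$ to $P$ through $O(\ln(s/r))$ concentric discs of doubling radius. By the Poincaré inequality, consecutive means of $w$ differ by at most $c\|\nabla w\|_{L^2(P)}$. The same quantity bounds the standard deviation of $w$ on $D$ and on $P$.

Let $Q$ be any of the cubes, with owner $i$, and put $z=\psi+\ln y_i$. Then $|z|\le2B$. In $N_i$,

$$(e^\psi u-1)z=(e^z-1)z+e^\psi(u-y_i)z\ge\tfrac12e^{-2B}z^2-c|u-y_i|^2.$$

Let $0\le\eta\le1$ be smooth with compact support in the interior of $Q$, and test the first equation of (2.2) with $\eta^2z$. No wire other than $N_i$ meets $Q$. By (4.4), the electron term over the channels and the shell, and the hole term over $T$, contribute $O(h)$. Outside $T$ the right side of the equation is bounded. With (4.7) and the identity $\nabla z\cdot\nabla(\eta^2z)=|\nabla(\eta z)|^2-z^2|\nabla\eta|^2$, we get

$$E(\eta):=\int_Q|\nabla(\eta z)|^2dx+M\int_{N_i}\eta^2z^2dx\le c_\eta\Big(h+\int_{\operatorname{supp}\eta}|z|\,dx\Big).\tag{4.9}$$

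In particular, $E(\eta)\le c_\eta$.

Apply (4.8) to $\eta z$ on each horizontal cross-section, with $A$ one of the small squares and $A'$ the disc around its tooth. Sum over the squares and integrate in the height. Since $M\ge r^{-2}$,

$$\int_Q\eta^2z^2dx\le ch^2(\ln h)^2E(\eta)\le c_\eta h.$$

We use this estimate for a second cutoff that equals one on $\operatorname{supp}\eta$, and insert the result into (4.9). This improves the energy bound to $E(\eta)\le c_\eta h^{1/2}$.

If $Q=Q_e$, apply (4.8) once more, now with $A$ the cross-section of $Z_e$ and $A'$ that of $Q_e$. We find

$$\langle\eta^2z^2\rangle_{Z_e}\le c_\eta\big(h+h^{1/2}(\ln h)^2\big)\to0.$$

The function $z$ is bounded, and $\eta$ may equal one on any smaller concentric cube. Since the owner of $Q_e$ is the terminal $\gamma(e)$, we conclude that, uniformly,

$$\|\psi+\ln y_{i_\alpha}\|_{L^1(Q_\alpha)}\to0,\qquad\big\langle|\psi-U_{\gamma(e)}|^2\big\rangle_{Z_e}\to0.\tag{4.10}$$

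*Step 3: the circuit equations hold in the limit.* By (4.4), (4.6) and the Cauchy–Schwarz inequality,

$$r^{-1}\int_S\sigma|\nabla u|\,dx\le ch^2.\tag{4.11}$$

Let $E_Z=\sum_e\int_{Z_e}\sigma|\nabla u|^2dx$. Test the electron equation with $\vartheta u-\sum_{j\le m}y_j\rho_j\in H^1_{0,D}$. Using (4.5) in the channels and (4.11) in the shell, we obtain

$$E_Z\le\int_\Omega\vartheta\sigma|\nabla u|^2dx\le c\,h^{1/2}E_Z^{1/2}+ch^2.$$

Hence $E_Z\le ch$. By (4.4), this means $\langle|\nabla u|^2\rangle_{Z_e}\le c$.

Now let $i>m$ and test with $\rho_i\in H^1_{0,D}$. In a channel adjacent to $N_i$, let $\partial_e$ be the axial derivative directed towards $N_i$. After division by $h$, (4.4) and (4.11) give

$$\sum_{e\ni i}b_e\ell_e\langle e^\psi\partial_eu\rangle_{Z_e}=O(h).$$

By (4.10) and the gradient bound, replacing $e^\psi$ by $e^{U_{\gamma(e)}}$ causes an error $o(1)$. By (4.7), $\ell_e\langle\partial_eu\rangle_{Z_e}=y_i-y_l+O(h)$ for $e=\{i,l\}$. Thus $y$ solves (4.1) with a residual that tends to zero uniformly, and so $y-y(U)\to0$ uniformly. The first limit in (4.10) completes the proof. □

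### 4.4. Proof of Theorem 2.2.

Let $\delta>0$. Averaging over the cubes of a fine grid converges to the identity uniformly on the compact set $\Psi(K)\subset L^1(\Omega)$. Take the grid cubes contained in $\Omega$, let $g_\alpha(U)$ be the means of $\Psi(U)$ over them, and shrink them slightly. We obtain disjoint closed cubes $Q_\alpha\subset\Omega$ with

$$\Big|\Omega\setminus\bigcup_\alpha Q_\alpha\Big|\le\delta,\qquad\sum_\alpha\|\Psi(U)-g_\alpha(U)\|_{L^1(Q_\alpha)}\le\delta\quad(U\in K).$$

The $g_\alpha$ are continuous and lie between $U_{\min}$ and $U_{\max}$. Choose a circuit by Proposition 4.1 and apply Proposition 4.2. Outside the cubes $Q_\alpha$, use $|\psi-\Psi(U)|\le2B$. For small $h$, all solutions at all $U\in K$ then satisfy

$$\|\psi-\Psi(U)\|_{L^1(\Omega)}\le(2+2B+|\Omega|)\,\delta.$$

Carry this out for $\delta=1/k$. Take $h=h_k$ so small that the bounds $ch^4$ in (4.4) and $ch$ in (4.5) are also at most $1/k$. Call the resulting coefficient $a_k$.

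For a coefficient $a$, let $\mathcal E(a)$ be the supremum of the left side of (2.3) over all $U\in K$ and all solutions of (2.2), where $V_0=\ln a$ and $V=V_0+\psi$. We claim that $\mathcal E(a_k)\to0$.

Take any $U^k\in K$ and corresponding solutions $(\psi_k,u_k,v_k)$. After passing to a subsequence, $U^k\to U$, and hence $\psi_k\to\Psi(U)$ in $L^1$. Lemma 3.1 applies to $\sigma_k=a_ke^{\psi_k}$, with the sets $T$ and the functions $\zeta,\vartheta,\rho_j$ of Section 4.2. It also applies to $\sigma_k=a_k^{-1}e^{-\psi_k}$, with the same $T$ and $\zeta$ and with $\vartheta_k=\rho_{k,j}=0$, because $\int_Ta_k^{-1}dx\to0$. So $u_k$, $v_k$ and the currents converge to $u[V_U,U]$, $v[V_U,U]$ and $I[V_U,U]$. These three quantities are continuous in $U$, and the claim follows.

Fix $k$ such that $\mathcal E(a_k)<\varepsilon$ and $|T|<\varepsilon$. Choose uniformly bounded $z_l\in C_c^\infty(\Omega)$ with $z_l\to\ln a_k-V^*$ a.e. Lemma 3.2 and the compactness of $K$ give

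$$\limsup_{l\to\infty}\mathcal E(e^{V^*+z_l})\le\mathcal E(a_k)<\varepsilon.$$

Moreover, $V^*+z_l\to\bar V$ a.e. outside $T$. For large $l$, the profile (2.1) with $z=z_l$ has all the required properties. □

## 5. Attainable Characteristics.

We regard $\Gamma_1$ as the source, $\Gamma_2$ as the drain, and any further contacts as gates. A continuous function $F$ on a compact set $K\subset\mathcal U$ is *attainable* if, for every $\varepsilon>0$, there is an admissible profile such that all steady states at all $U\in K$ satisfy

$$|I_2-F(U)|<\varepsilon,\qquad|I_j|<\varepsilon\quad(j\ge3).\tag{5.1}$$

### 5.1. The General Criterion.

For $G_n,G_p\ge0$ put

$$\begin{aligned}F_-(U)&=(1-e^{-U_2})\big(G_ne^{U_{\min}}+G_pe^{U_2-U_{\max}}\big),\\ F_+(U)&=(1-e^{-U_2})\big(G_ne^{U_{\max}}+G_pe^{U_2-U_{\min}}\big).\end{aligned}$$

**THEOREM 5.1.** *Let $K\subset\mathcal U$ be compact. Assume that, for each $j\ge2$, it contains a vector whose $j$-th component is strictly larger than all the others or strictly smaller than all the others. A continuous function $F$ on $K$ is attainable if and only if there are $G_n,G_p\ge0$ such that $F(U)$ lies between $F_-(U)$ and $F_+(U)$ for every $U\in K$. The condition remains necessary if (5.1) is required of only one steady state at each voltage.*

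*Proof. Necessity.* The matrices (1.4) have zero row sums. Their off-diagonal entries are nonpositive, since passing from $w$ to $|w|$ does not increase the energy. Write these entries as $-g^n_{jl}$ for $\Lambda(e^V)$ and $-g^p_{jl}$ for $\Lambda(e^{-V})$. Then

$$I_j=\sum_{l\ne j}\Big(g^n_{jl}\big(e^{-U_l}-e^{-U_j}\big)+g^p_{jl}\big(e^{U_j}-e^{U_l}\big)\Big).\tag{5.2}$$

By Lemma 2.1 and (1.4), we have, in the sense of quadratic forms,

$$\begin{gathered}e^{U_{\min}}\Lambda(a)\le\Lambda(e^V)\le e^{U_{\max}}\Lambda(a),\\ e^{-U_{\max}}\Lambda(a^{-1})\le\Lambda(e^{-V})\le e^{-U_{\min}}\Lambda(a^{-1}).\end{gathered}\tag{5.3}$$

Consider profiles satisfying (5.1) with $\varepsilon\to0$. At a voltage where $U_j$ is strictly extremal, all terms of (5.2) have the same sign. There $|I_j|\ge c\big(\Lambda(a)_{jj}+\Lambda(a^{-1})_{jj}\big)$, with $c>0$ depending only on the voltage. Hence these diagonal entries tend to zero for $j\ge3$ and stay bounded for $j=2$. Along a subsequence, $\Lambda(a)_{22}\to G_n$ and $\Lambda(a^{-1})_{22}\to G_p$.

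At any $U\in K$, (5.3) now shows that $g^n_{2l},g^p_{2l}\to0$ for $l\ge3$. Therefore

$$I_2=(1-e^{-U_2})\big(\Lambda(e^V)_{22}+e^{U_2}\Lambda(e^{-V})_{22}\big)+o(1),$$

and (5.3) gives the stated bounds.

*Sufficiency.* At each point of $K$, $F$ is a convex combination of $F_-$ and $F_+$. By a partition of unity, it is a uniform limit of functions $(1-\tau)F_-+\tau F_+$ with continuous $\tau:K\to[0,1]$. Attainability is preserved under uniform limits. We may thus assume that $F$ has this form and that $G_n,G_p>0$. Define continuous functions $s,t$ with values in $[U_{\min},U_{\max}]$ by

$$e^s=(1-\tau)e^{U_{\min}}+\tau e^{U_{\max}},\qquad e^{-t}=(1-\tau)e^{-U_{\max}}+\tau e^{-U_{\min}}.$$

Then $F=G_ne^s(1-e^{-U_2})+G_pe^{-t}(e^{U_2}-1)$. By Theorem 2.2 and (1.5), it suffices to choose $\bar V$ and $\Psi$ such that

$$\xi\cdot\Lambda(e^{V_U})\xi-G_ne^{s}(\xi_1-\xi_2)^2\quad\text{and}\quad\xi\cdot\Lambda(e^{-V_U})\xi-G_pe^{-t}(\xi_1-\xi_2)^2\tag{5.4}$$

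are arbitrarily small, uniformly for $U\in K$ and $|\xi|\le1$.

We first insulate all contacts. Let $d_j=\operatorname{dist}(\cdot,\Gamma_j)$ and $d_D=\min_jd_j$. For small $\delta$, put $b=\delta^2$ where $d_D<\delta$, put $b=\delta^{-2}$ where $\delta\le d_D<2\delta$, and put $b=1$ elsewhere. The functions

$$w_n=\sum_j\xi_j(1-d_j/\delta)_+,\qquad w_p=\sum_j\xi_j\min\{1,(2-d_j/\delta)_+\}$$

have contact values $\xi$ and satisfy

$$\int_\Omega\big(b|\nabla w_n|^2+b^{-1}|\nabla w_p|^2\big)dx\le|\{x\in\Omega:d_D<2\delta\}|\to0\qquad(\delta\to0).\tag{5.5}$$

Next choose two disjoint smooth arcs in $\Omega$ from $\Gamma_1$ to $\Gamma_2$, of lengths $L_n$ and $L_p$. Near their ends they follow the graph direction of a Lipschitz chart, and we prolong them slightly beyond $\partial\Omega$. Let $P_n$ and $P_p$ be the parts in $\Omega$ of the tubes of radius $\varrho$ around them. Define

$$e^{\bar V}=\frac{G_nL_n}{\pi\varrho^2}\ \text{ in }P_n,\qquad e^{-\bar V}=\frac{G_pL_p}{\pi\varrho^2}\ \text{ in }P_p,\qquad e^{\bar V}=b\ \text{ elsewhere}.$$

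Let $\Psi(U)=s(U)$ in $P_n$ and $\Psi(U)=t(U)$ elsewhere.

In tubular coordinates, whose Jacobian is $1+O(\varrho)$, the set $P_n$ is fibred by curves from $\Gamma_1$ to $\Gamma_2$ of length $L_n+O(\varrho)$. The Cauchy–Schwarz inequality along these curves gives

$$\xi\cdot\Lambda(e^{V_U})\xi\ge(1-O(\varrho))\,G_ne^s(\xi_1-\xi_2)^2.$$

For the upper bound, let $f$ be a Lipschitz function of the arclength coordinate near the first arc. We take it equal to $\xi_1$ and $\xi_2$ near the respective ends, with slope at most $(1+\delta)|\xi_1-\xi_2|/L_n$. Let $\chi$ equal one within distance $\varrho$ of the arc, vanish beyond distance $\sqrt\varrho$, and be logarithmic in between. Then $\|\chi\|_{H^1}\to0$ as $\varrho\to0$. For small $\varrho$ we have $e^{\bar V}\le b$ outside $P_n$. The comparison function $w_n+\chi(f-w_n)$ therefore gives

$$\xi\cdot\Lambda(e^{V_U})\xi\le(1+\delta)^2G_ne^s(\xi_1-\xi_2)^2+e^{U_{\max}}\int_\Omega b|\nabla w_n|^2dx+o(1)$$

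as $\varrho\to0$, uniformly in $U$ and $\xi$. The same argument with $P_p$ and $w_p$ applies to the holes. By (5.5), both expressions in (5.4) become arbitrarily small if we choose first $\delta$ and then $\varrho$. □

### 5.2. Diodes.

For $m=2$ we write $U=(0,t)$. The bounds then depend only on $G=G_n+G_p$.

**COROLLARY 5.2.** *Let $m=2$.*

*(a) A continuous function $F$ on a compact set of voltages $t$, containing a nonzero one, is attainable if and only if there is $G\ge0$ such that, on this set,*

$$G(1-e^{-t})\le F(t)\le G(e^t-1).\tag{5.6}$$

*(b) Let $0<t_{\rm off}<t_{\rm on}$ and $L>0$. Among admissible profiles with current at most $L$ at $t_{\rm off}$, the supremum of the current at $t_{\rm on}$ is*

$$L\,\frac{e^{t_{\rm on}}-1}{1-e^{-t_{\rm off}}},$$

*whether the most or the least favourable steady states are used.*

*Proof.* Part (a) is Theorem 5.1. By (5.2) and (5.3), all steady-state currents of a profile satisfy (5.6) with $G=\Lambda(a)_{22}+\Lambda(a^{-1})_{22}$. This gives the upper bound in (b). For sharpness, take any positive $G<L/(1-e^{-t_{\rm off}})$. Apply (a) on $\{t_{\rm off},t_{\rm on}\}$, with the lower value in (5.6) at $t_{\rm off}$ and the upper value at $t_{\rm on}$. □

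The two curves in (5.6) are those of the ideal Shockley diode in its two orientations. Every continuous curve between them is attainable, including curves with any number of intervals of negative differential resistance.

### 5.3. Transistors.

Let $m=3$, let $B>0$ be the supply voltage, and let $K=\{0\}\times[0,B]^2$. The *transfer curve* of $F$ is $f=F(0,B,\cdot)$, the drain current at full drain voltage as a function of the gate voltage.

**COROLLARY 5.3.** *A positive continuous function $f$ on $[0,B]$ is the transfer curve of an attainable characteristic on $K$ if and only if*

$$\max f\le e^B\min f.$$

*Proof.* For $U_2=B$ we have $F_-=(1-e^{-B})(G_n+G_p)$ and $F_+=e^BF_-$, which proves necessity. Conversely, put $G_p=0$ and $G_n=\min f/(1-e^{-B})$. The function

$$F(U)=G_n(1-e^{-U_2})\min\Big\{\frac{f(U_3)}{\min f},\ e^{U_{\max}}\Big\}$$

satisfies the condition of Theorem 5.1 and has transfer curve $f$. □

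The familiar Boltzmann limit for a field-effect transistor is one decade of current per 60 mV of *gate* voltage at room temperature (cf. [6]). Devices with internal feedback are known to switch more steeply (cf. [16]). Corollary 5.3 identifies what remains of the limit in this model when the doping is arbitrary: one decade per 60 mV of *supply* voltage. At every positive supply voltage, an on/off ratio arbitrarily close to $e^B$ can be traversed within an arbitrarily short interval of gate voltages.

### 5.4. One-Dimensional Devices.

Theorem 2.2 is false for $\Omega=(0,1)$. Let $U=(0,t)$ with $0<t\le1$, and put

$$\theta_n(x)=\int_0^xa^{-1}\Big/\int_0^1a^{-1},\qquad\theta_p(x)=\int_0^xa\Big/\int_0^1a.$$

Integrating the continuity equations and using $0\le\psi\le t$, we find $u=1-t\theta_n+O(t^2)$ and $v=1+t\theta_p+O(t^2)$, with absolute constants. Any solution $\psi_t$ therefore satisfies

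$$\lambda^2(\psi_t/t)''=a\big(\psi_t/t-\theta_n+O(t)\big)+a^{-1}\big(\psi_t/t-\theta_p+O(t)\big).$$

For $t\le1/2$, the difference $z=\psi_t/t-\psi_{2t}/(2t)$ vanishes at both ends and solves $\lambda^2z''=(a+a^{-1})(z+O(t))$. The maximum principle gives $|z|\le ct$, with $c$ independent of the doping. For small $t$, the pair $\Psi(0,t)\equiv t$, $\Psi(0,2t)\equiv0$ thus cannot be approximated, although it satisfies the bounds of Theorem 2.2.

## 6. Conclusions.

In the three-dimensional model (1.1)–(1.3), the potential can serve as design variable at any number of voltages. After taking closures, the requirement of a common doping profile leaves only the inequalities of the maximum principle. This gives an exact relaxation of design problems for the currents, and it yields the optimal on/off performance of diodes and transistors in closed form.

The profiles we construct are very large and have very fine features, far outside the range in which the model describes real materials. The results therefore mark the limits of the model. Any stronger restriction on the characteristics, if it is stable under uniform limits, must use further information such as a bound on the doping or a minimal feature size. Our gates are Ohmic contacts with vanishing current, and we have not treated oxide layers or recombination. We also leave open the two-dimensional case, in which wires cannot pass each other and their insulation obstructs the current.
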